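# THE FOCI OF THE STEEPEST DESCENT METHOD FOR LARGE MATRICES AND RANDOM VECTORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the steepest descent method approximates $f(A)\boldsymbol b$ for a Hermitian matrix $A$, its interpolation nodes accumulate at two points, the foci, which determine the convergence factor. We locate the foci when the order $n$ is large and the eigencomponents of $\boldsymbol b$ are independent, identically distributed and nonzero, with finite fourth moment. We assume that the eigenvalue distributions converge, that their limit satisfies a strict stability condition, and that a fraction of at least $ct^\alpha$ of the eigenvalues lies within distance $t$ of each end of the spectrum. Then the foci converge in probability. For $\alpha<6$ they obey a central limit theorem on the scale $n^{-1/2}$, with an explicit positive variance if the limiting distribution is symmetric and has no atoms. The exponent 6 cannot be increased. For $\alpha>6$, regular matching spectral edges and distinct limiting foci, the deviations have order $n^{-3/\alpha}$ and a one-sided limit law, which we identify.

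**Key words.** Matrix function, steepest descent, restarted Arnoldi method, random starting vector, central limit theorem

**AMS subject classifications.** 65F10, 65F60, 60F05

**1. Introduction.** For a Hermitian matrix $A\in\mathbb C^{n\times n}$ and a vector $\boldsymbol b$, the Arnoldi process with restart length one generates

$$\boldsymbol v_1=\frac{\boldsymbol b}{\|\boldsymbol b\|},\qquad \rho_k=\boldsymbol v_k^HA\boldsymbol v_k,\qquad \boldsymbol v_{k+1}=\frac{(A-\rho_kI)\boldsymbol v_k}{\|(A-\rho_kI)\boldsymbol v_k\|}.\tag{1.1}$$

The steepest descent method for matrix functions of Afanasjew, Eiermann, Ernst and Güttel [1] approximates $f(A)\boldsymbol b$ by interpolating $f$ at $\rho_1,\dots,\rho_k$. We normalize the extremal eigenvalues of $A$ to $\pm1$ and assume that $\boldsymbol b$ has components in both of their eigenspaces. Then

$$\rho_{2k-1}\to\rho_*,\qquad \rho_{2k}\to-\rho_*$$

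for some $\rho_*\in(-1,1)$. The points $\pm\rho_*$ are the foci of the lemniscates which govern convergence. In [1, §6] their dependence on $\boldsymbol b$ is examined for a $3\times3$ matrix and judged to be out of reach of analytic evaluation. We look at the opposite extreme and ask two questions:

1. If $n$ is large and $\boldsymbol b$ is random, are the foci determined by the eigenvalue distribution?
2. How large are their fluctuations, and which part of the spectrum produces them?

The law of large numbers does not settle even the first question, because $k$ tends to infinity before $n$ does. The vectors $\boldsymbol v_k$ end up in the span of two eigenvectors, and the ratio of the corresponding components of $\boldsymbol b$ remains random however large $n$ is.

The existence of the two limits is due to Akaike [2]. Forsythe [8] studied longer restarts, and his conjecture about them has been resolved by Colbrook, Stepaniants and Townsend [4]. Much less is known about the value of $\rho_*$. Akaike confined it, under a proviso, to an interval which always contains $(-1/\sqrt2,1/\sqrt2)$. Pronzato, Wynn and Zhigljavsky [12] extended the theory to bounded operators, identified this interval as a range of stability, and gave an empirical density of the limit for $n=3$. Yu [14] proved that the resulting bound on the convergence factor holds for almost all $\boldsymbol b$ and is sharp. Experiments indicate that the factor is usually near its worst value; see [10] and [12, §6]. Limit theorems for the conjugate gradient method on large random problems are proved in [5, 6, 11], for a number of steps which is fixed or small compared with $n$. They do not concern the asymptotic regime studied here.

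In Section 2 we write (1.1) as a recurrence for moments which measure the distance from the ends of the spectrum. In Section 3 we show, under an edge condition and a stability condition, that the fourth differences of the $\rho_k$ determine $\rho_*$ up to $O(k^{-3}\log^4k)$, uniformly in $n$. The idea is that of Euler's transformation of alternating series and of classical averaging. One term of fourth order survives the averaging, and it is responsible for the exponent 6. Section 4 bounds the sensitivity of these approximations to the spectral measure.

Section 5 answers both questions under these two conditions. For edge exponents $\alpha<6$ the fluctuations are Gaussian and are a sum of contributions from the whole spectrum. The passage from differentiability to a central limit theorem follows the pattern of the functional delta method [13, Chapter 20]. For $\alpha>6$, under further assumptions on the edges and if the limiting foci are distinct, the outermost eigenvalues dominate. In Section 6 we compute the variance for symmetric spectra. For example, equispaced eigenvalues and a real Gaussian vector $\boldsymbol b$ give

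$$\sqrt n\,\rho_*\ \Longrightarrow\ \mathcal N\Big(0,\ \frac\pi2-\frac43\Big),$$

where $\Longrightarrow$ denotes convergence in distribution.

**2. Steepest descent as a recurrence for edge moments.** We use Akaike's formulation. Let $\mu$ be a probability measure on $[-1,1]$ whose support contains $\pm1$. Put $\mu_1=\mu$, let $\rho_k$ and $h_k$ be the mean and variance of $\mu_k$, and define

$$d\mu_{k+1}=\frac{(\lambda-\rho_k)^2}{h_k}\,d\mu_k,\qquad\text{so that}\qquad d\mu_k=P_k\,d\mu,\quad P_k:=\prod_{j<k}\frac{(\lambda-\rho_j)^2}{h_j}.$$

If $\mu$ is the spectral measure of $A$ and $\boldsymbol v_1$, this is (1.1). For every such $\mu$ the limit $\rho_*(\mu)=\lim\rho_{2k-1}=-\lim\rho_{2k}$ exists, and $h_k\to1-\rho_*(\mu)^2$; see [12, Theorem 4]. Each $\rho_k$ and $h_k$ is a rational function of finitely many moments of $\mu$, with a denominator composed of the positive numbers $h_j$.

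Let $q_k:=(\lambda-\rho_k)(\lambda-\rho_{k+1})$. Then

$$\int q_k\,d\mu_k=h_k,\qquad\int(\lambda-\rho_k)q_k\,d\mu_k=0,\qquad\int q_k^2\,d\mu_k=h_kh_{k+1}.$$

Thus $q_k-h_k$ is the monic orthogonal polynomial of degree two for $\mu_k$, and its zeros lie in $[-1,1]$. Together with the Cauchy–Schwarz inequality and $\int\lambda^2d\mu_k\le1$, this gives

$$h_k\le h_{k+1},\qquad h_k\le1-\rho_k^2,\qquad q_k(\pm1)\ge h_k,\qquad q_k\ge h_k-1\ \text{ on }\mathbb R.\tag{2.1}$$

The measures $\mu_k$ alternate. We therefore work with the signed measures

$$d\varphi_k:=\frac{\lambda-\rho_k}{h_k}\,d\mu_k=g_k\,d\mu,\qquad g_k:=\frac{(\lambda-\rho_k)P_k}{h_k}=\frac{\lambda-\rho_1}{h_k}\prod_{j<k}\frac{q_j}{h_j},\tag{2.2}$$

which vary slowly. They satisfy

$$\int d\varphi_k=0,\qquad\int\lambda\,d\varphi_k=1.\tag{2.3}$$

With $w:=1-\lambda^2$ we define the *edge moments*

$$F_{\ell,k}:=\int w^\ell\,d\varphi_k,\qquad G_{\ell,k}:=\int\lambda w^\ell\,d\varphi_k,\qquad\ell\ge1.$$

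LEMMA 2.1. *Omit the index $k$, and mark the index $k+1$ by a prime. With $p:=1+\rho\rho'$ we have*

$$\begin{aligned}\rho'&=-\rho-F_1,& h'&=p-F_1^2-G_1,\\ F_\ell'&=\frac{pF_\ell+F_1G_\ell-F_{\ell+1}}{h'},\qquad& G_\ell'&=\frac{pG_\ell+F_1(F_\ell-F_{\ell+1})-G_{\ell+1}}{h'}.\end{aligned}\tag{2.4}$$

*Proof.* By (2.2), $h'\,d\varphi'=q\,d\varphi$, where $q=p-(\rho+\rho')\lambda-w$. Integration and (2.3) give $\rho+\rho'=-F_1$, so $q=p+F_1\lambda-w$. The other three formulas follow by integrating $\lambda$, $w^\ell$ and $\lambda w^\ell$ and using $\lambda^2=1-w$. $\square$

**3. Asymptotics of $\rho_k$, uniformly in the dimension.** The intervals $I_t^+:=[1-t,1]$ and $I_t^-:=[-1,-1+t]$, $0<t\le2$, will be called *edge intervals*. Fix $\alpha,c_0,\gamma>0$ and $k_0\in\mathbb N$. Let $\mathcal K$ be the class of probability measures on $[-1,1]$ with

$$\mu(I_t^\pm)\ge c_0t^\alpha\quad(0<t\le1),\qquad h_{k_0}(\mu)\ge\tfrac12+\gamma.\tag{3.1}$$

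Our estimates are expressed in terms of $t_k:=\log(k+1)/k$. If the definition of $\mathcal K$ also includes a doubling condition

$$\mu(I_{2t}^\pm)\le C_0\,\mu(I_t^\pm)\quad(0<t\le1),\tag{3.2}$$

then all results of Sections 3 and 4 hold with $t_k:=1/k$. In these two sections the constants $c,C>0$, and those implied by $O(\cdot)$, are independent of $k$ and of $\mu\in\mathcal K$.

We approximate $\rho_*$ by

$$R_k:=\frac{(-1)^{k-1}}{16}\,(\rho_k-4\rho_{k+1}+6\rho_{k+2}-4\rho_{k+3}+\rho_{k+4}).$$

THEOREM 3.1. *For $\mu\in\mathcal K$,*

$$\rho_k=(-1)^{k-1}\rho_*+O(t_k),\qquad R_k=\rho_*+O(kt_k^4).\tag{3.3}$$

*In particular, $\rho_*$ is continuous on $\mathcal K$ with respect to weak convergence. Moreover, $D_k:=F_{2,k}-2F_{1,k}G_{1,k}$ is $O(t_k^2)$, and*

$$R_{k+1}-R_k=-\frac{\rho_*}{4(1-\rho_*^2)^3}\,D_k^2+O(t_k^5).\tag{3.4}$$

The proof rests on an analytic lemma and an algebraic one. By (3.1) we have $h_1\ge c$. Hence (2.1) provides $\tau\in(0,\frac12)$ with $|\rho_k|\le1-2\tau$ for all $k$, and shows that $|\rho_k|<1/\sqrt2$ for $k\ge k_0$. We write $u:=1-|\lambda|$.

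LEMMA 3.2. *Let $\mu\in\mathcal K$.*

1. *On $I_\tau^\pm$ we have $k-1\le\pm P_k'/P_k\le2(k-1)/\tau$ and $P_k\le Ck^\alpha e^{-ku}$. Here $P_k'=dP_k/d\lambda$.*
2. *For $|\lambda|\le1-\tau$, the polynomials $g_k$ and $g_k/(\lambda-\rho_j)$, $1\le j\le k$, are bounded in modulus by $Ce^{-ck}$.*
3. *For each fixed $\ell\ge1$, the quantities $\int u^\ell d\mu_k$, $\int u^\ell d|\varphi_k|$, $F_{\ell,k}$ and $G_{\ell,k}$ are $O(t_k^\ell)$.*

*Proof.* 1. We treat the right edge. There $\tau\le\lambda-\rho_j\le2$, which gives the bounds on $P_k'/P_k=2\sum_{j<k}(\lambda-\rho_j)^{-1}$. The upper bound implies $1\ge\mu_k(I^+_{\tau/k})\ge e^{-2}P_k(1)\mu(I^+_{\tau/k})$. The lower bound then yields

$$P_k(1-u)\le\frac{Ce^{-ku}}{\mu(I^+_{\tau/k})}\le Ck^\alpha e^{-ku},\qquad0\le u\le\tau.\tag{3.5}$$

2. Put $Q_j:=q_j/h_j$ and $M_j:=Q_j(1)Q_j(-1)$. By (2.1), $1\le Q_j(\pm1)\le M_j\le C$. By (2.2) and part 1, $\prod_{j<k}M_j\le Ck^{2\alpha}$. The polynomial $Q_j$ equals its linear interpolant at $\pm1$ minus $w/h_j$, so $Q_j\le M_j-\tau$ for $|\lambda|\le1-\tau$. For $j\ge k_0$ we also have

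$$Q_j\ge1-\frac1{h_j}\ge-\frac{1-2\gamma}{1+2\gamma}.$$

Therefore $|Q_j|\le(1-c)M_j$ for these $\lambda$ and $j$, and (2.2) gives $|g_k|\le Ck^{2\alpha}(1-c)^k$. Division by $\lambda-\rho_j$ replaces one factor in (2.2) by a bounded function, which only changes $C$.

3. Part 2 covers $P_k=h_kg_k/(\lambda-\rho_k)$. Hence $P_k=O(k^{-\ell})$ wherever $u\ge(\alpha+\ell)\log(k+1)/k$, and the bound for $\int u^\ell d\mu_k$ follows. Under (3.2), we split $I_\tau^\pm$ at the points $u=2^i\tau/k$ and use the first inequality of (3.5). Each edge then contributes at most

$$Ck^{-\ell}\Big(1+\sum_{i\ge0}C_0^{i+1}2^{i\ell}e^{-2^i\tau}\Big)=O(k^{-\ell}).$$

The remaining bounds follow from $|\varphi_k|\le C\mu_k$ and $w\le2u$. $\square$

For the second lemma we regard $\rho$, $F_\ell$ and $G_\ell$ as independent variables, with $p=1-\rho^2-\rho F_1$. We assign the *weight* $\ell$ to $F_\ell$ and $G_\ell$. Let $\mathcal O_m$ consist of the functions of finitely many of these variables which are analytic near

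$$\{F=G=0,\ |\rho|\le1/\sqrt2\}$$

and whose Taylor series in $F,G$ contain only monomials of total weight at least $m$. Let $\mathcal P_m\subset\mathcal O_m$ be the analogous class of functions of $(p,F,G)$, analytic near $\{F=G=0,\ \frac12\le p\le1\}$.

If $\Phi\in\mathcal O_m$, then Lemma 3.2 shows that, at the values belonging to step $k$,

$$\Phi,\ \partial_\rho\Phi=O(t_k^m),\qquad\partial_{F_\ell}\Phi,\ \partial_{G_\ell}\Phi=O(t_k^{m-\ell}).\tag{3.6}$$

This holds for all $k$ beyond an index which depends only on $\Phi$ and $\mathcal K$.

The formulas (2.4) define a substitution $\Phi\mapsto\Phi'$ which preserves each $\mathcal O_m$. We put $\nabla\Phi:=\Phi'-\Phi$ and $H:=\nabla^4\rho/16$, so that $R_k=(-1)^{k-1}H_k$.

LEMMA 3.3. *With $D:=F_2-2F_1G_1$,*

$$H-\rho\in\mathcal O_1,\qquad H+H'-\frac{\rho D^2}{4(1-\rho^2)^3}\in\mathcal O_5.$$

*Proof.* The first assertion follows from $\rho'+\rho\in\mathcal O_1$. For the second, (2.4) gives

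$$E:=\rho''-\rho=F_1-F_1'=\frac{D-F_1^3}{p-F_1^2-G_1}\in\mathcal P_2,\qquad p'-p=\rho'E.$$

It also shows that $F_\ell'-F_\ell$ and $G_\ell'-G_\ell$ belong to $\mathcal P_{\ell+1}$. For $\Phi\in\mathcal P_m$ write

$$\nabla\Phi=\big[\Phi(p,F',G')-\Phi(p,F,G)\big]+\big[\Phi(p+\rho'E,F',G')-\Phi(p,F',G')\big].$$

The first bracket lies in $\mathcal P_{m+1}$. Taylor expansion of the second gives

$$\nabla\Phi\in-\rho E\,\partial_p\Phi+\mathcal P_{m+1}+\mathcal O_{m+3}.\tag{3.7}$$

In particular, $\nabla\mathcal P_3\subset\mathcal P_4+\mathcal O_5$ and $\nabla\mathcal P_4\subset\mathcal O_5$.

Let $\Xi:=\rho E^2/p$. Since $E^2/p\in\mathcal P_4$ and $\rho'\in-\rho+\mathcal O_1$, we have $\nabla\Xi\in-2\Xi+\mathcal O_5$. Since $\partial_pE=-E/h'$, repeated use of (3.7) yields

$$\nabla E\in\Xi+\mathcal P_3+\mathcal O_5,\qquad\nabla^2E\in-2\Xi+\mathcal P_4+\mathcal O_5,\qquad\nabla^3E\in4\Xi+\mathcal O_5.$$

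Finally, $H+H'=\nabla^4(\rho+\rho')/16=\nabla^3E/16$, and $\Xi\in\rho D^2/(1-\rho^2)^3+\mathcal O_5$. $\square$

*Proof of Theorem 3.1.* It suffices to consider large $k$. By Lemma 3.3 and (3.6),

$$R_k=(-1)^{k-1}\rho_k+O(t_k),\qquad R_{k+1}-R_k=(-1)^k(H_k+H_{k+1})=O(t_k^4).$$

Summation gives (3.3), and inserting (3.3) in Lemma 3.3 gives (3.4). The function $\rho_*$ is the uniform limit on $\mathcal K$ of the continuous functions $R_k$. $\square$

**4. Sensitivity of the foci.** Let $\eta$ be a signed measure on $[-1,1]$ of total mass zero. A dot denotes the derivative at $\varepsilon=0$ of a quantity computed from the moments of $\mu+\varepsilon\eta$. Lemma 2.1 is purely algebraic, so it may be differentiated whether or not $\mu+\varepsilon\eta$ is positive.

THEOREM 4.1. *Let $0\le\beta<1$ and $a:=\alpha(1-\beta)$. If $\mu\in\mathcal K$ and $|\eta(I)|\le\mu(I)^\beta$ for all edge intervals $I$, then*

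$$|\dot R_1|\le C,\qquad|\dot R_{k+1}-\dot R_k|\le Ct_k^4k^a\quad(k\ge1),$$

*where $C$ depends only on $\mathcal K$ and $\beta$.*

*Proof.* For every polynomial $\Gamma$,

$$\int\Gamma\,d\eta=\int_{-1}^1\frac{d\Gamma}{d\lambda}\,\eta([\lambda,1])\,d\lambda,\tag{4.1}$$

and $\eta([\lambda,1])=-\eta([-1,\lambda])$ for almost all $\lambda$. Each moment of $\eta$ is therefore bounded, and so is $\dot\rho_k$ for each fixed $k$. We may thus assume that $k$ is large. Only finitely many values of $\ell$ occur below.

*Step 1: the direct effect of $\eta$.* We claim that

$$\Big|\int\lambda^iw^\ell g_k\,d\eta\Big|\le Ck^{a-\ell},\qquad i\in\{0,1\},\ \ell\ge0.\tag{4.2}$$

Apply (4.1) to $\Gamma=\lambda^iw^\ell g_k$. By Lemma 3.2, the range $|\lambda|\le1-\tau$ contributes $O(ke^{-ck})$. On $I_\tau^\pm$ we have $|d\Gamma/d\lambda|\le Ck(u+1/k)^\ell P_k$. By Hölder's inequality, the right edge contributes at most

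$$C\Big(\int_0^\tau kP_k(1-u)\,\mu(I_u^+)\,du\Big)^{\beta}\Big(\int_0^\tau k\,(u+1/k)^{\ell/(1-\beta)}P_k(1-u)\,du\Big)^{1-\beta}.$$

Since $kP_k\le2\,dP_k/d\lambda$ there, Fubini's theorem bounds the first integral by $2\int P_k\,d\mu=2$. The second integral is $O(k^{\alpha-\ell/(1-\beta)})$ by (3.5). The left edge is treated in the same way, and (4.2) follows.

*Step 2: the effect of the displaced nodes.* Put

$$X_k:=\max_{j\le k}|\dot\rho_j|,\qquad Y_k:=k^a+kt_kX_k,\qquad S(\lambda):=\frac{\dot\rho_k}{\lambda-\rho_k}+2\sum_{j<k}\frac{\dot\rho_j}{\lambda-\rho_j}.$$

Let $\widetilde S$ be $S$ minus its linear interpolant at $\pm1$. Then $|\widetilde S|\le CkX_ku$ on $I_\tau^\pm$, and $|\widetilde Sg_k|\le CkX_ke^{-ck}$ on the rest of $[-1,1]$. Differentiation of (2.2) gives

$$d\dot\varphi_k=d\chi-(a_0+a_1\lambda)\,d\varphi_k,\qquad d\chi:=g_k\,d\eta-\widetilde Sg_k\,d\mu.$$

The constants $a_0,a_1$ account for the interpolant and for the normalizing factors. By (4.2) and Lemma 3.2,

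$$\Big|\int\lambda^iw^\ell\,d\chi\Big|\le Ct_k^\ell Y_k.$$

Differentiating (2.3), we find $a_1=\int d\chi$ and $a_0=\int\lambda\,d\chi+a_1F_{1,k}$. Both are $O(Y_k)$. Hence $\dot F_{\ell,k}$ and $\dot G_{\ell,k}$ are $O(t_k^\ell Y_k)$. We also have $|\dot\rho_k|\le CY_k$. Lemma 3.3, the chain rule and (3.6) now give

$$|\dot\rho_k-\dot H_k|\le Ct_kY_k,\qquad|\dot R_{k+1}-\dot R_k|\le Ct_k^4Y_k.\tag{4.3}$$

*Step 3: closing the estimate.* Let $a':=\max(a/2,\,a-\frac12)$ and $B_k:=\max_{j\le k}|\dot\rho_j|/j^{a'}$. For $j\le k$ we have $Y_j\le k^{a'}(j^{1/2}+jt_jB_k)$. For $k\ge k_1$ with $k_1$ large, summation of (4.3) yields

$$\frac{|\dot\rho_k|}{k^{a'}}\le|\dot R_{k_1}|+C+CB_k\Big(kt_k^2+\sum_{j\ge k_1}jt_j^5\Big).$$

Fix $k_1$ so large that the coefficient of $B_k$ is at most $\frac12$ for all $k\ge k_1$. It follows that $B_k\le C$ for all $k$. Since $a'<a$, we obtain $Y_k\le Ck^a$, and (4.3) completes the proof. $\square$

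Integration along a line segment gives the form in which we shall use this result.

COROLLARY 4.2. *Suppose that the segment joining $\mu$ and $\tilde\mu$ lies in $\mathcal K$, and that $|\tilde\mu(I)-\mu(I)|\le\varepsilon\min(\mu(I),\tilde\mu(I))^\beta$ for all edge intervals. Then $\Delta_k:=R_k(\tilde\mu)-R_k(\mu)$ satisfies*

$$|\Delta_1|\le C\varepsilon,\qquad|\Delta_{k+1}-\Delta_k|\le C\varepsilon\,t_k^4k^a.$$

*If $a<3$, then $|\rho_*(\tilde\mu)-\rho_*(\mu)|\le C\varepsilon$.*

**5. Limit laws for random vectors.** Let $A_n$ be Hermitian with eigenvalues $-1=\lambda_1\le\dots\le\lambda_n=1$, which depend on $n$. Let the squared moduli $\omega_1,\dots,\omega_n$ of the coefficients of $\boldsymbol b$ in an orthonormal eigenbasis be independent copies of a random variable $\omega$ with

$$\omega>0\ \text{ almost surely},\qquad\mathbb E\,\omega=1,\qquad0<\kappa:=\operatorname{Var}\omega<\infty.$$

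A standard Gaussian vector has $\kappa=2$ in the real symmetric case and $\kappa=1$ in the complex case. The spectral measure and the eigenvalue distribution are

$$\mu^{(n)}:=\frac{\sum_j\omega_j\delta_{\lambda_j}}{\sum_j\omega_j},\qquad\nu^{(n)}:=\frac1n\sum_j\delta_{\lambda_j}.$$

Thus $\rho_*(\nu^{(n)})$ is the deterministic focus belonging to a vector with equal eigencomponents. We make two assumptions.

**(E)** There are $\alpha,c_0>0$ such that $\nu^{(n)}(I_t^\pm)\ge c_0t^\alpha$ for all $n$ and $0<t\le1$.

**(S)** The measures $\nu^{(n)}$ converge weakly to a measure $\nu$ with $h_k(\nu)>\frac12$ for some $k$.

Condition (E) excludes outliers at a fixed distance from the rest of the spectrum, and $\nu$ inherits it. The inequality in (S) is equivalent to $|\rho_*(\nu)|<1/\sqrt2$, which says that the limiting lemniscate through $\pm1$ is a single Jordan curve. It holds for every symmetric $\nu$, since then $\rho_*(\nu)=0$.

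Let $\psi_k$ be the polynomial with $\int\psi_k\,d\nu=0$ which represents the derivative of $R_k$ at $\nu$, in the sense that $\dot R_k=\int\psi_k\,d\eta$.

THEOREM 5.1. *Assume* (E) *and* (S). *Then $\rho_*(\nu^{(n)})\to\rho_*(\nu)$, and $\rho_*(\mu^{(n)})\to\rho_*(\nu)$ in probability. If $\alpha<6$, then $\psi_k$ converges in $L^2(\nu)$ to a function $\psi$, and*

$$\sqrt n\,\big(\rho_*(\mu^{(n)})-\rho_*(\nu^{(n)})\big)\Longrightarrow\mathcal N(0,V),\qquad V:=\kappa\int\psi^2\,d\nu\in[0,\infty).$$

THEOREM 5.2. *Assume* (E) *with $\alpha>6$, and* (S) *with $r:=\rho_*(\nu)\ne0$. Assume further that $\nu^{(n)}(I_t^\pm)\le C_1(t^\alpha+1/n)$ for all $n$ and $t$, and that for each fixed $j$*

$$\lim_{n\to\infty}n^{1/\alpha}(1-\lambda_{n+1-j})=\lim_{n\to\infty}n^{1/\alpha}(1+\lambda_j)=u_j,\qquad0=u_1<u_2<\cdots.$$

*Let $\omega_j^\pm$, $j\ge1$, be independent copies of $\omega$, and put*

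$$W(x):=\log\frac{\sum_j\omega_j^+e^{-xu_j}}{\sum_j\omega_j^-e^{-xu_j}},\qquad x>0.$$

*Then*

$$n^{3/\alpha}\big(\rho_*(\mu^{(n)})-\rho_*(\nu^{(n)})\big)\Longrightarrow-\frac r{2(1-r^2)^2}\int_0^\infty W''(x)^2\,dx,$$

*and the integral is almost surely finite and positive.*

In Theorem 5.2 the randomness pulls the two foci towards each other, by an amount much larger than $n^{-1/2}$. Section 6 shows that its hypotheses can be met for every $\alpha>6$. Both proofs use the following estimate.

LEMMA 5.3. *Let $\beta\in(0,1)$, $\beta\ne\frac12$, and $\delta>0$. There is a constant $L$ such that, for each $n$, with probability at least $1-\delta$ all edge intervals satisfy*

$$L^{-1}\le\frac{\mu^{(n)}(I)}{\nu^{(n)}(I)}\le L,\qquad|\mu^{(n)}(I)-\nu^{(n)}(I)|\le L\,n^{\max(\beta,1/2)-1}\,\nu^{(n)}(I)^\beta.\tag{5.1}$$

*Proof.* Let $T_j$ be the sum of the first $j$ weights, counted from the edge in question. If $I$ contains $j$ eigenvalues, then $\mu^{(n)}(I)=T_j/T_n$ and $\nu^{(n)}(I)=j/n$. For an infinite sequence of weights, positivity and the strong law of large numbers give $0<\inf T_j/j\le\sup T_j/j<\infty$ almost surely. This proves the first assertion.

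Let $M:=\max_{j\le n}|T_j-j|/j^\beta$. The Hájek–Rényi inequality [9] states that

$$\mathbb P(M>x)\le\kappa x^{-2}\sum_{j\le n}j^{-2\beta}.$$

So $M$ is of order $n^{\max(1/2-\beta,0)}$ in probability. It remains to note that

$$\Big|\frac{T_j}{T_n}-\frac jn\Big|=\frac{|(T_j-j)-\frac jn(T_n-n)|}{T_n}\le\frac{2Mn^\beta}{T_n}\Big(\frac jn\Big)^\beta.\qquad\square$$

When (5.1) holds, each moment of each measure on the segment from $\nu^{(n)}$ to $\mu^{(n)}$ is close to that of $\nu$ for large $n$. By (E) and (S), these segments and $\nu$ then lie in one class $\mathcal K$, which depends on $L$ but not on $n$.

*Proof of Theorem 5.1.* The first two assertions follow from the preceding remark and the continuity of $\rho_*$ on $\mathcal K$.

Let $\alpha<6$. Choose $\beta\in(0,\frac12)$ with $a=\alpha(1-\beta)<3$, so that $\sum t_k^4k^a<\infty$. For $g:=\psi_{k+1}-\psi_k$ and $d\eta:=g\,d\nu$, the Cauchy–Schwarz inequality gives $|\eta(I)|\le\|g\|_{L^2(\nu)}\,\nu(I)^\beta$. By Theorem 4.1,

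$$\|g\|_{L^2(\nu)}^2=\dot R_{k+1}-\dot R_k\le Ct_k^4k^a\,\|g\|_{L^2(\nu)}.$$

Hence $\psi_k$ converges in $L^2(\nu)$.

For every real polynomial $\Gamma$,

$$\sqrt n\int\Gamma\,d(\mu^{(n)}-\nu^{(n)})=\frac n{T_n}\cdot\frac1{\sqrt n}\sum_j(\omega_j-1)\Big(\Gamma(\lambda_j)-\int\Gamma\,d\nu^{(n)}\Big).$$

The coefficients of the $\omega_j-1$ are bounded, so Lindeberg's theorem gives the limit $\mathcal N(0,\kappa\operatorname{Var}_\nu\Gamma)$. For fixed $K$, $R_K$ is a smooth function of finitely many moments near those of $\nu$. Therefore

$$\sqrt n\,\big(R_K(\mu^{(n)})-R_K(\nu^{(n)})\big)\Longrightarrow\mathcal N\Big(0,\ \kappa\int\psi_K^2\,d\nu\Big).\tag{5.2}$$

Suppose that $n$ is large and (5.1) holds. By Corollary 4.2, replacing $R_K$ by $\rho_*$ changes the left-hand side of (5.2) by at most

$$C(\delta)\sum_{k\ge K}t_k^4k^a.$$

This bound is independent of $n$ and tends to zero with $1/K$. Letting first $n\to\infty$, then $K\to\infty$ and finally $\delta\to0$ proves the theorem; cf. [3, Theorem 3.2]. $\square$

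*Proof of Theorem 5.2.* Put $N:=n^{1/\alpha}$, and choose $\beta\in(\frac12,1)$ with $a=\alpha(1-\beta)>3$.

We realize all $\mu^{(n)}$ on one probability space. The largest $\lceil n/2\rceil$ eigenvalues receive, in descending order, the weights $\omega_1^+,\omega_2^+,\dots$. The others receive, in ascending order, the weights $\omega_1^-,\omega_2^-,\dots$. Since $\beta>\frac12$, the partial sums of both sequences are almost surely $j+O(j^\beta)$. A sum $T_j$ with $j>\lceil n/2\rceil$ is a signed sum of three such partial sums and obeys the same estimate. Thus almost surely (5.1) holds for all $n$ with one constant $L$. We fix such an outcome and prove convergence for it.

We have $\nu^{(n)}(I_t^\pm)\ge\max(c_0t^\alpha,1/n)$ for $t\le1$. Together with the assumed upper bound and (5.1), this gives (3.2) uniformly on the segments. We may therefore take $t_k=1/k$. Fix $\delta>0$ and let $K:=\lceil\delta N\rceil$.

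*The steps before $K$.* Corollary 4.2 applies with $\varepsilon=Cn^{\beta-1}=CN^{-a}$. For large $n$ it gives

$$N^3\,|R_K(\mu^{(n)})-R_K(\nu^{(n)})|\le C\delta^{a-3},\tag{5.3}$$

with $C$ independent of $\delta$.

*The steps after $K$.* Consider the iteration started from $\mu^{(n)}$ at step $k=\lceil sN\rceil$, where $s>0$ is fixed. Put $x:=2s/(1-r^2)$. By (3.3) and $\rho_*(\mu^{(n)})\to r$,

$$\frac2N\sum_{i<k}\frac1{1-\rho_i}\to s\Big(\frac1{1-r}+\frac1{1+r}\Big)=x.$$

Hence $g_k(\lambda_{n+1-j})/g_k(1)\to e^{-xu_j}$ for each $j$. On $I_\tau^+$ we have $0<g_k/g_k(1)\le e^{-(k-1)u}$ by Lemma 3.2. The assumed upper bound gives $(N(1-\lambda_{n+1-j}))^\alpha\ge j/C_1-1$, and the weight of this eigenvalue is $O(j)$. These bounds show that the series defining $W$ converge, and they permit dominated convergence in $j$.

Consequently the first two moments of $Nw/2$, under the normalized restriction of $\varphi_k$ to $I_\tau^+$, converge to those of the distribution with masses proportional to $\omega_j^+e^{-xu_j}$ at the points $u_j$. Call these limits $m_1^+,m_2^+$, and define $m_1^-,m_2^-$ in the same way at the left edge. By (2.3) and Lemma 3.2, $\varphi_k(I_\tau^\pm)\to\pm\frac12$, and the rest of $\varphi_k$ is exponentially small. Thus

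$$NF_{1,k}\to m_1^+-m_1^-,\qquad NG_{1,k}\to m_1^++m_1^-,\qquad N^2F_{2,k}\to2(m_2^+-m_2^-).$$

Since $W''(x)$ is the difference of the two variances, $N^2D_k\to2W''(x)$. Also $N^2|D_k|\le Cs^{-2}$. Summing (3.4) and using dominated convergence in $s$, we obtain

$$N^3\big(\rho_*(\mu^{(n)})-R_K(\mu^{(n)})\big)\to-\frac r{2(1-r^2)^2}\int_{2\delta/(1-r^2)}^\infty W''(x)^2\,dx,\tag{5.4}$$

and this integral is finite. The same argument applies to $\nu^{(n)}$. There all weights equal one and $W=0$, so the corresponding limit is zero.

*The limit $\delta\to0$.* By (5.3), all accumulation points of $N^3(\rho_*(\mu^{(n)})-\rho_*(\nu^{(n)}))$ lie within $C\delta^{a-3}$ of the right-hand side of (5.4). In particular the sequence is bounded. Since $r\ne0$, the integral stays bounded as $\delta\to0$, and the asserted convergence follows.

If the integral vanishes, then $W$ is affine. It has a finite limit as $x\to\infty$, so it is constant. By uniqueness of Dirichlet coefficients, all ratios $\omega_j^+/\omega_j^-$ are then equal. These ratios are independent, identically distributed and not constant, so this event has probability zero. $\square$

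**6. Symmetric spectra.** If $\nu$ is symmetric about the origin, the function $\psi$ can be written down. Let $m_j:=\int\lambda^j\,d\nu$.

THEOREM 6.1. *Assume* (E) *with $\alpha<6$, and let $\nu^{(n)}$ converge weakly to a symmetric measure $\nu$ without atoms. Then Theorem 5.1 holds with*

$$\psi(\lambda)=2\sum_{j=0}^\infty\frac{(-1)^j\lambda^{2j+1}}{m_{2j}},\qquad|\lambda|<1,\tag{6.1}$$

*and $V>0$. If each $\nu^{(n)}$ is symmetric, then $\sqrt n\,\rho_*(\mu^{(n)})\Longrightarrow\mathcal N(0,V)$.*

*Proof.* For a symmetric measure all $\rho_k$ vanish, so (S) holds. Differentiating the identity $\int(\lambda-\rho_k)\prod_{j<k}(\lambda-\rho_j)^2\,d\mu=0$ at $\mu=\nu$ gives

$$\dot\rho_k+2\sum_{j<k}\dot\rho_j=\frac1{m_{2k-2}}\int\lambda^{2k-1}\,d\eta.$$

By induction,

$$(-1)^{k-1}\dot\rho_k=\int(s_k+s_{k-1})\,d\eta,\qquad s_k:=\sum_{j=0}^{k-1}\frac{(-1)^j\lambda^{2j+1}}{m_{2j}}.$$

So $\psi_k$ is a convex combination of $2s_{k-1},\dots,2s_{k+4}$. Since $m_{2j}^{1/j}\to1$, it converges to (6.1) locally uniformly in $(-1,1)$. The limit is analytic and has derivative 2 at the origin. Its zeros are therefore countable, and $V>0$. Finally, $\rho_*(\nu^{(n)})=0$ for symmetric $\nu^{(n)}$. $\square$

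*Equispaced eigenvalues.* Here $\alpha=1$ and $m_{2j}=1/(2j+1)$, so

$$\psi(\lambda)=\frac{2\lambda(1-\lambda^2)}{(1+\lambda^2)^2}.$$

The substitution $\lambda=\tan(y/2)$ gives $\int\psi^2d\nu=\int_0^{\pi/2}(1-\cos y)\cos^2y\,dy=\frac\pi4-\frac23$. With $\kappa=2$ this is the result quoted in the introduction.

*Discrete Laplacians.* The standard finite difference Dirichlet Laplacian on a $d$-dimensional cube has, after normalization, a symmetric spectrum satisfying (E) with $\alpha=d/2$. Theorem 6.1 thus applies for $d\le11$. For $d=1$ we have $m_{2j}=4^{-j}\binom{2j}j$ and

$$\psi(\lambda)=\frac{2\lambda}{1+\lambda^2}-\frac{2\lambda^2\operatorname{arsinh}\lambda}{(1+\lambda^2)^{3/2}}.$$

*Gaussian matrices.* Let $A_n$ be drawn from the Gaussian orthogonal ensemble and then normalized, and let $\boldsymbol b\ne\boldsymbol 0$ be deterministic. By orthogonal invariance, the spectral measure conditioned on the eigenvalues is distributed as in Section 5, with $\kappa=2$. The rigidity theorem of [7] implies that, with probability tending to one, every $\lambda_j$ is within $n^{-3/5}$ of the $j/n$ quantile of the semicircle law $\nu$ on $[-1,1]$. Such spectra satisfy (E) with $\alpha=2$, and Corollary 4.2 with $\beta=0$ gives $\rho_*(\nu^{(n)})=O(n^{-3/5})$. Theorem 6.1 gives the same limit for every sequence of such spectra. Hence $\sqrt n\,\rho_*(\mu^{(n)})\Longrightarrow\mathcal N(0,2\int\psi^2d\nu)$, where

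$$\psi(\lambda)=\frac{\lambda(2-\lambda^2)}{(1+\lambda^2)^2}-\frac{3\lambda^2\operatorname{arsinh}\lambda}{(1+\lambda^2)^{5/2}}.$$

*Spectra covered by Theorem 5.2.* Let $\alpha>6$, and let $\nu_0$ have density proportional to $(1-\lambda^2)^{\alpha-1}$. The computation in the proof of Theorem 6.1 still shows that $\psi_k$ converges to the series (6.1) locally uniformly. Choose a bounded odd function $g$ with compact support in $(-1,1)$ and $\int\psi g\,d\nu_0\ne0$. The measure $d\eta=g\,d\nu_0$ vanishes near $\pm1$, so Theorem 4.1 applies to a multiple of it for any $\beta<1$. Taking $\beta$ with $a<3$, we see that the functions $\varepsilon\mapsto R_k(\nu_0+\varepsilon\eta)$ converge in $C^1$ near zero. Their limit has derivative $\int\psi\,d\eta\ne0$ at zero. For small $\varepsilon\ne0$, the measure $\nu=\nu_0+\varepsilon\eta$ therefore has $0<|\rho_*(\nu)|<1/\sqrt2$. The eigenvalues defined by $\nu([-1,\lambda_j])=(j-1)/(n-1)$ satisfy all hypotheses of Theorem 5.2, with $u_j$ proportional to $(j-1)^{1/\alpha}$. So the central limit theorem fails in general for every $\alpha>6$.

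We end with the consequence for the speed of the method. For $f(\lambda)=1/(z-\lambda)$ with $z\notin[-1,1]$, the error after $k$ steps is

$$\|\boldsymbol b\|\,\prod_{j\le k}\frac{\sqrt{h_j}}{z-\rho_j}\ (zI-A)^{-1}\boldsymbol v_{k+1}.$$

The $k$-th root of its norm tends to $\theta:=\big((1-\rho_*^2)/|z^2-\rho_*^2|\big)^{1/2}$. Expansion in $\rho_*^2$ gives the following result.

COROLLARY 6.2. *Under the assumptions of Theorem 6.1, with each $\nu^{(n)}$ symmetric and $z\notin[-1,1]$ fixed,*

$$n\,(1-|z|\,\theta)\Longrightarrow\frac V2\,\big(1-\operatorname{Re}z^{-2}\big)\,Z^2,\qquad Z\sim\mathcal N(0,1).$$

For real $z$, the number $1/|z|$ is the Kantorovich bound for the linear system with matrix $zI-A$. In this setting a random vector improves on the worst case by a relative amount of order $1/n$, with a chi-squared limit law.

**7. Conclusion.** Under the edge condition (E) and the stability condition (S), the foci of a large problem with a random vector are asymptotically determined by the eigenvalue distribution. For edge exponents below 6 they satisfy a central limit theorem, whose variance is explicit for symmetric limits without atoms. The threshold comes from the drift (3.4), which for the thinner edges of Theorem 5.2 produces larger, one-sided deviations. We have not determined the fluctuations for $\alpha=6$, or for $\alpha>6$ with coinciding limiting foci, and we have not shown that $V>0$ for nonsymmetric $\nu$. Spectra with outliers and restart lengths greater than one also remain to be treated.
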